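# Counting Patterns in Position Graphs: A Dichotomy by Layout Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Position graphs describe tokens by their relative order in rows and columns. Assaf, Davot, Lardeux and Saubion proved that pattern matching in these graphs is NP-complete and asked for its maximal tractable fragments. We settle the counting version of this question for consistent patterns and targets. The criterion is the *layout width* of the pattern, a treewidth maximized over all its row/column embeddings. For every class of bounded layout width, occurrences can be counted and found in time polynomial in both the pattern and the target. For every other recursively enumerable class, counting is #W[1]-hard. We also classify detection when tokens carry types and targets need not be consistent. For a recursively enumerable class, this problem is fixed-parameter tractable if the Hasse graphs of the patterns have bounded treewidth, and W[1]-hard otherwise.

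## 1 Introduction

A table can be described without coordinates, by saying which tokens are aligned and in what order. Position graphs [1] formalize such descriptions. Their consistency can be tested in linear time, but finding one consistent position graph inside another is NP-complete. The authors of [1] close by asking which families of patterns can be discovered efficiently.

Small treewidth is the usual answer in constraint satisfaction. It is not sufficient here, because an occurrence must also keep unrelated rows and columns apart. Moreover, a position graph orders its rows and its columns only partially. One pattern may therefore appear in a document in exponentially many arrangements, which we call *layouts*.

We show that these layouts determine the complexity of counting occurrences. Each layout defines a graph, and the *layout width* of a pattern is the largest treewidth among these graphs. One layout of large treewidth makes counting hard. If all layouts have small treewidth, they can be processed together in polynomial time, even when no tree decomposition fits them all.

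**Contributions.** In the first three items, patterns and targets are consistent position graphs.

- For each fixed $w$, the occurrences of patterns of layout width at most $w$ can be counted and found in polynomial time, with the pattern as part of the input. Such patterns can also be recognized in polynomial time (Corollary 1).
- For every recursively enumerable class of unbounded layout width, counting is #W[1]-hard when parameterized by the pattern size (Theorem 2). No closure property of the class is assumed.
- Under the Exponential Time Hypothesis (ETH), bounded layout width characterizes polynomial-time counting for all classes, recursively enumerable or not (Theorem 2).
- For typed tokens and possibly inconsistent targets, detection over a recursively enumerable class is fixed-parameter tractable if the Hasse graphs have bounded treewidth, and W[1]-hard otherwise (Theorem 3).

The first item gives polynomial fragments of the decision problem of [1]. We do not classify that untyped decision problem completely.

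**Organization.** Section 2 defines layout width. Section 3 gives the counting algorithm, and Section 4 proves hardness and the dichotomy. Section 5 treats typed detection. Section 6 compares the results with earlier work.

## 2 Layouts of Position Graphs

### 2.1 Position Graphs and Occurrences

We recall the notions of [1] in the form that we need. A *position graph* is a finite nonempty set of tokens with two strict partial orders $<_h$ and $<_v$. Each order is a disjoint union of chains, and no two tokens are comparable in both. Isolated tokens are allowed. The size $|G|$ counts tokens and comparable pairs.

The maximal chains of $<_h$ are the *rows*, and those of $<_v$ are the *columns*. Both are called *lines*. A row and a column are always regarded as different lines, even if they consist of the same single token.

The *graph of rows* has an arc $R\to R'$ whenever $t<_v t'$ for some $t\in R$ and $t'\in R'$. The *graph of columns* is defined symmetrically. A position graph is *consistent* exactly when both graphs are acyclic [1, Lemma 1]. Its row/column embeddings then correspond to the pairs of topological orders of these two graphs.

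**Definition 1 (Occurrence).** An occurrence of $H$ in $G$ is an injective map $g$ from the tokens of $H$ to those of $G$ such that, for all $t,t'$,
$$t<_h t'\iff g(t)<_h g(t'),\qquad t<_v t'\iff g(t)<_v g(t').$$

For a class $\mathcal C$ of consistent position graphs, we study the following problem.

> **#Occurrences($\mathcal C$)**
> **Input:** a pattern $H\in\mathcal C$ and a consistent position graph $G$.
> **Output:** the number of occurrences of $H$ in $G$.

The parameter is $|H|$. To count induced subgraphs instead of maps, divide by the number of occurrences of $H$ in itself.

### 2.2 Ordered Patterns

It is convenient to work with lines instead of tokens.

**Definition 2 (Ordered Pattern).** An ordered pattern $P=(V,B,\prec)$ is a simple graph $(V,B)$ with a strict partial order $\prec$ on $V$. A *layout* of $P$ is a linear extension of $\prec$. An *ordered target* is a simple graph $X$ on $[n]=\{1,\dots,n\}$. An *embedding* of $P$ in $X$ is an injective map $f:V\to[n]$ that sends edges to edges and satisfies $f(u)<f(v)$ whenever $u\prec v$.

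Each embedding induces a layout, obtained by sorting $V$ according to $f$.

The *incidence graph* of a position graph has the lines as vertices, and each token is an edge between its row and its column. This graph is simple and has no isolated vertex.

For a consistent $H$, let $P_H$ be its incidence graph with the following order. We take the transitive closures of the graphs of rows and of columns, and put every row before every column. The layouts of $P_H$ are thus the row/column embeddings of $H$.

**Property 1.** *Let $H$ and $G$ be consistent, and let $X$ be the incidence graph of $G$, numbered according to any layout. The occurrences of $H$ in $G$ are in bijection with the embeddings of $P_H$ in $X$.*

*Proof.* Under an occurrence, two tokens share a row or a column if and only if their images do. An occurrence therefore induces an injective map on lines. This map preserves edges and the relations that generate $\prec$, so it is an embedding.

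Conversely, let $f$ be an embedding. In both graphs the smaller end of every edge is a row, so $f$ sends rows to rows and columns to columns. Send the token $rc$ to the token $f(r)f(c)$. Since $f$ is injective, this map is injective and preserves both alignment and non-alignment. The tokens of a line are ordered as the lines crossing it, so their order is preserved too. The two constructions are inverse to each other. ∎

### 2.3 Layout Width

**Definition 3 (Layout Width).** Let $\lambda$ be a layout of $P$. The *layout graph* $L_\lambda$ is obtained from $(V,B)$ by joining every two vertices that are consecutive in $\lambda$. The layout width of $P$ is
$$\operatorname{lw}(P)=\max_\lambda \operatorname{tw}(L_\lambda),$$
where $\operatorname{tw}$ denotes treewidth. We write $\operatorname{lw}(H)$ for $\operatorname{lw}(P_H)$.

**Example 1.** If $c$ lines cover all the tokens of $H$, then deleting these lines from a layout graph leaves a union of paths. Hence $\operatorname{lw}(H)\le c+1$. This applies to every table with $c$ columns, whatever its length and its missing cells.

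**Example 2.** A *staircase* on rows $r_1,\dots,r_k$ has columns $c_1,\dots,c_{k+1}$ and tokens $r_ic_i$ and $r_ic_{i+1}$. Take $2k$ rows that all begin with a token in one header column. Put one staircase on the first $k$ rows and another, with separate columns, on the last $k$ rows.

The layouts are the $\binom{2k+2}{k+1}$ interleavings of the two sequences of columns. Each has treewidth at most 7. To see this, sweep the columns in layout order and keep in a bag:

- the header column and the $k$-th row;
- the last two columns swept;
- for each staircase, the rows meeting its most recent column.

However, any column of one staircase can be placed next to any column of the other. The union of the layout graphs therefore contains $K_{k+1,k+1}$, and they have no common tree decomposition of bounded width.

The next lemma uses the fact that two columns crossing the same row are comparable. It fails for general ordered patterns.

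**Lemma 1.** *If $\operatorname{lw}(H)\le w$, then every antichain of $P_H$ has fewer than $(w+1)^2$ elements.*

*Proof.* Put $k=w+1$ and suppose that an antichain has $k^2$ elements. They are all rows or all columns, and by symmetry we may assume that they are columns. Choose one token in each. The chosen tokens lie in distinct rows.

Fix a topological order of the rows. Following this order, assign the chosen tokens to the cells of a $k\times k$ grid, along the path that snakes through the grid horizontally. Order their columns along the path that snakes through it vertically. Every order on an antichain extends to a linear extension, so these choices extend to a layout $\lambda$.

In $L_\lambda$, shorten to single edges the subpaths between successive chosen rows and between successive chosen columns. Then contract the chosen tokens. The resulting minor contains the $k\times k$ grid, so $\operatorname{tw}(L_\lambda)\ge k>w$, a contradiction. ∎

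## 3 Counting over All Layouts

Fix $w\ge1$, an ordered pattern $P=(V,B,\prec)$ with $h$ vertices, and an ordered target $X$ on $[n]$. We count the embeddings whose layout graph has treewidth at most $w$.

The algorithm builds an embedding, its layout and a decomposition at the same time. A layout has many decompositions, so the main difficulty is to count each embedding only once.

### 3.1 States and Solutions

An *ideal* is a subset of $V$ closed under taking predecessors.

**Definition 4 (Pins and Gaps).** A *pin* is a triple $(v,I,p)$, where $v\notin I$, both $I$ and $I\cup\{v\}$ are ideals, and $p\in[n]$. A *pin sequence* consists of pins $(v_j,I_j,p_j)$, $1\le j\le s$, with
$$I_j\cup\{v_j\}\subseteq I_{j+1}\quad\text{and}\quad p_j<p_{j+1}.$$
Its *gaps* are the sets $U_j=I_{j+1}\setminus(I_j\cup\{v_j\})$ for $0\le j\le s$. Here $I_0\cup\{v_0\}$ stands for $\emptyset$, and we set $I_{s+1}=V$, $p_0=0$ and $p_{s+1}=n+1$.

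A pin says that $v$ is sent to $p$ and that exactly the vertices of $I$ are placed before it. We often identify a pin with its vertex.

Link two nonempty gaps when an edge of $B$ joins them. A *region* is the union of the gaps in one connected component of this relation. A pin *borders* a region $U$ if it has a $B$-neighbour in $U$ or delimits a nonempty gap contained in $U$. After deleting the pins that do not border $U$, the set $U$ is still a region and consists of the same gaps.

**Definition 5 (State and Solution).** A *state* is a pin sequence together with a region $U$ that every pin borders. A *solution* of this state is an injective map $f:U\to[n]$ such that:

1. each gap $U_j\subseteq U$ is mapped strictly between $p_j$ and $p_{j+1}$;
2. $f$ preserves $\prec$ inside each gap;
3. after extending $f$ by $v_j\mapsto p_j$, every edge of $B$ with an end in $U$ is sent to an edge of $X$.

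The *initial state* has no pin and has region $V$. Its solutions are the embeddings.

For a solution $f$, define a graph $T(f)$ on $U\cup\{v_1,\dots,v_s\}$ with the following edges:

- the edges of $B$ having an end in $U$;
- for each nonempty gap $U_j\subseteq U$, the path from $v_j$ through $U_j$, in the order given by $f$, to $v_{j+1}$, omitting $v_0$ and $v_{s+1}$;
- all edges between pins.

In $T(f)$ the set $U$ is connected and every pin has a neighbour in $U$. For the initial state, $T(f)$ is the layout graph of $f$.

Call $f$ *narrow* if $\operatorname{tw}(T(f))\le w$. Call $z\in U$ *safe* if the graph obtained from $T(f)$ by joining $z$ to all pins has treewidth at most $w$.

**Lemma 2.** *A solution is narrow if and only if it has a safe vertex. In that case its state has at most $w$ pins.*

*Proof.* A safe vertex implies narrowness, by taking a subgraph.

Conversely, take a tree decomposition of $T(f)$ of width at most $w$. The bags meeting $U$ form a subtree, and so do the bags containing any given pin. These subtrees pairwise intersect. By the Helly property, some bag contains all the pins and a vertex $z\in U$. Then $z$ is safe and $s+1\le w+1$. ∎

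The *pivot* of a narrow solution $f$ is the safe vertex $z$ with the smallest value $f(z)$.

### 3.2 Splitting a State

A *split* of a state is a pin $(z,I,p)$ with $z\in U$ satisfying two conditions. It can be inserted into the pin sequence, and it sends every edge of $B$ between $z$ and an existing pin to an edge of $X$.

After the insertion, $U\setminus\{z\}$ is a disjoint union of regions $U^1,\dots,U^r$, where $0\le r\le s+2$. Each region, with the pins that border it, is a *child* state.

A solution $f$ *follows* the split if $f(z)=p$ and
$$I=I_j\cup\{v_j\}\cup\{u\in U_j: f(u)<p\},\tag{1}$$
where $U_j$ is the gap containing $z$.

**Lemma 3.**

1. *For every solution $f$ and every $z\in U$, there is exactly one split at $z$ that $f$ follows.*
2. *Restriction is a bijection between the solutions following a split and the tuples $(f^1,\dots,f^r)$ of solutions of its children.*
3. *If $z$ is safe for $f$, then every $f^i$ is narrow.*

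*Proof.* For the first item, define $p=f(z)$ and define $I$ by (1). A predecessor of a vertex of $U_j$ lies in $I_j\cup\{v_j\}$ or in $U_j$, and $f$ preserves the order in $U_j$. Hence $I$ and $I\cup\{z\}$ are ideals. The other requirements on a split follow from Definition 5.

For the second item, the restrictions of a solution following the split are solutions of the children. Conversely, glue solutions of the children together and add $z\mapsto p$. Different gaps have disjoint ranges, none containing $p$, so the resulting map is injective. It preserves the order in $U_j$ because $I$ and $I\cup\{z\}$ are ideals. An edge with an end in $U$ either has an end in some $U^i$ or joins $z$ to a pin, and in both cases it is sent to an edge.

For the third item, $T(f^i)$ is a subgraph of the graph obtained from $T(f)$ by joining $z$ to all pins. ∎

We will split every solution at its pivot. Whether $z$ is the pivot depends on the solutions of the children, but only through a bounded amount of information.

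**Lemma 4.** *Each solution of a state with at most $w$ pins can be assigned a* profile*, from a finite set depending only on $w$, with the following property. Suppose that $f$ follows a split at $z$ whose children have at most $w$ pins. Then the state, the split and the profiles of $f^1,\dots,f^r$ determine both the profile of $f$ and whether $f$ is narrow with pivot $z$. For fixed $w$, these can be computed in time polynomial in $h$.*

*Proof.* Associate with $f$ a relational structure $M(f)$ on $U$. It has the edges of $B$ inside $U$, the linear order given by $f$, and the unary predicates "belongs to gap $j$" and "is a $B$-neighbour of pin $j$", for $j\le w$.

For each $s\le w$, a formula of monadic second-order logic (MSO) over $M(f)$ expresses that $z$ is safe. Indeed, treewidth at most $w$ is characterized by a finite, computable list of excluded minors [16], and containing a fixed minor is expressible in MSO. The edges of $T(f)$ inside $U$ and the neighbours of each pin are first-order definable in $M(f)$. Quantification over the $s$ pins is replaced by finite case distinctions. Using the linear order, we obtain a sentence $\varphi_s$ saying that the element marked by an additional unary predicate is the first safe vertex.

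Let $\rho$ bound the quantifier ranks of $\varphi_0,\dots,\varphi_w$. The profile of $f$ is the class of $M(f)$ under equivalence for MSO sentences of rank at most $\rho$. There are finitely many such classes.

Now consider $M(f)$ with $z$ marked. Take the disjoint union of $\{z\}$ and $M(f^1),\dots,M(f^r)$, with predicates identifying the summands. The marked structure is obtained from this union by quantifier-free definitions:

- the predicates for gaps and pins are renumbered;
- the edges at $z$ are read from the children's predicates for the pin $z$;
- there are no edges between different children;
- the order within a gap is inherited, and all other comparisons are determined by the gap numbers.

These definitions depend only on $s$, the gap containing $z$, the pins adjacent to $z$, and the pins kept by each child. The number of possibilities depends only on $w$.

By the Feferman–Vaught theorem [18], the rank-$\rho$ class of a disjoint union, or of its image under quantifier-free definitions, is effectively determined by the rank-$\rho$ classes of the summands. The class of the marked structure decides $\varphi_s$, and forgetting the mark gives the profile of $f$. Both answers can therefore be read from a finite table. ∎

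### 3.3 The Algorithm

> **Algorithm 1: Counting narrow embeddings**
>
> 1. Set $N(\sigma,\theta)\gets0$ for every state $\sigma$ with at most $w$ pins and every profile $\theta$.
> 2. Process these states by increasing size of their regions. For a state $\sigma$, consider each split $(z,I,p)$ whose children $\sigma_1,\dots,\sigma_r$ have at most $w$ pins, and each tuple of profiles $(\theta_1,\dots,\theta_r)$.
> 3. If Lemma 4 reports that $z$ is the pivot, with resulting profile $\theta$, add $\prod_i N(\sigma_i,\theta_i)$ to $N(\sigma,\theta)$.
> 4. Return $\sum_\theta N(\sigma_0,\theta)$, where $\sigma_0$ is the initial state.

**Theorem 1.** *Suppose that every antichain of $P$ has at most $a$ elements. Algorithm 1 counts the embeddings of $P$ in $X$ whose layout graph has treewidth at most $w$. It uses*
$$c(w)\,(h+1)^{O(aw)}\,n^{w+1}$$
*arithmetic operations on integers of $O(h\log (n+1))$ bits, where $c(w)$ depends only on $w$.*

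*Proof.* We show by induction on the size of the region that $N(\sigma,\theta)$ is the number of narrow solutions of $\sigma$ with profile $\theta$.

Such a solution has exactly one pivot and follows exactly one split at that pivot. Its restrictions are narrow by Lemma 3, so the children have at most $w$ pins by Lemma 2. The solution is therefore counted for this split. By Lemma 4 it is counted for no other split.

Conversely, every tuple of solutions counted in step 3 glues to a solution with profile $\theta$. This solution has a pivot, so it is narrow. This completes the induction.

An ideal is determined by its maximal elements, which form an antichain. Hence there are at most $(h+1)^a$ ideals and at most $h(h+1)^an$ pins. A state together with a split is described by at most $w+1$ pins and the choice of a region. This gives the bound on the number of operations. Every table entry is at most $n^h$. ∎

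**Corollary 1.** *Fix $w\ge1$. The following tasks take polynomial time for consistent position graphs $H$ and $G$:*

1. *deciding whether $\operatorname{lw}(H)\le w$;*
2. *if $\operatorname{lw}(H)\le w$, counting the occurrences of $H$ in $G$;*
3. *if $\operatorname{lw}(H)\le w$, producing the $i$-th occurrence in an order fixed by the algorithm, given $i$ in binary.*

*Counting uses $c(w)(h+1)^{O(w^3)}n^{w+1}$ arithmetic operations once the ordered incidence graphs are built, where $h$ and $n$ are the numbers of lines of $H$ and $G$.*

*Proof.* The second item follows from Property 1, Lemma 1 and Theorem 1.

For the third item, descend through the table. At a sum, select the term containing the index. At a product, write the remaining index in mixed radix and pass one digit to each child. At most $h$ splits are visited.

For the first item, reject if $P_H$ has an antichain of size $(w+1)^2$. Otherwise run Algorithm 1 with the complete target on $[h]$. The embeddings are then exactly the layouts, so the algorithm counts the layouts of treewidth at most $w$. Compare this number with the total number of layouts. The latter is computed over the polynomially many ideals by $e(\emptyset)=1$ and $e(I)=\sum_v e(I\setminus\{v\})$, where $v$ ranges over the maximal elements of $I$. ∎

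## 4 Hardness of Counting

Let $Q$ be a graph. A *$Q$-instance* is a graph $Y$ whose vertices are partitioned into classes $Y_q$, $q\in V(Q)$, with edges only between classes that are adjacent in $Q$. A *transversal* chooses $y_q\in Y_q$ for each $q$, so that $y_qy_{q'}$ is an edge whenever $qq'\in E(Q)$.

We use three known results.

- **(F1)** For every recursively enumerable class of graphs $Q$ of unbounded treewidth, deciding whether a transversal exists is W[1]-hard [13], and counting transversals is #W[1]-hard [10, 12]. The parameter is $|V(Q)|$.
- **(F2)** Under ETH, there is $\alpha>0$ such that, for every fixed $Q$ of treewidth $t\ge2$, the existence of a transversal cannot be decided in time $O(|V(Y)|^{\alpha t/\log t})$ [8, 19].
- **(F3)** For every planar graph $F$ of maximum degree three, every graph of sufficiently large treewidth contains a subdivision of $F$. This is the theorem of [20], since minors and topological minors coincide for such $F$.

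### 4.1 Merging Consecutive Lines

**Definition 6 (Merging).** A merging of a layout is a partition of that layout into intervals. Its *quotient* $Q$ has the intervals as vertices. Two distinct intervals are adjacent when an edge of $B$ joins them. An interval is *looped* if it contains both ends of an edge of $B$.

The quotient keeps only edges of $B$. Nevertheless, it can retain the large treewidth of a layout graph.

**Lemma 5.** *For every $k$ there is $w_k$ with the following property. If $\operatorname{tw}(L_\lambda)\ge w_k$ and $x,x'$ are consecutive in $\lambda$, then some merging of $\lambda$ separates $x$ from $x'$ and has a quotient of treewidth at least $k$.*

*Proof.* Let $F$ be a planar graph of maximum degree three and treewidth at least $k$, such as a large wall. Replace each edge $uv$ by a new four-cycle $abcd$ and the two edges $ua$ and $cv$. The resulting graph $F'$ is planar and has maximum degree three.

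Deleting one edge lowers treewidth by at most one. By (F3), if $w_k$ is large enough, $L_\lambda-xx'$ contains a subdivision of $F'$.

Call an edge *short* if its ends are consecutive in $\lambda$. Every other edge of $L_\lambda$ belongs to $B$. The short edges form a path, so each subdivided four-cycle has an edge that is not short. For each edge $uv$ of $F$, keep a route from $u$ to $v$ through such an edge. We obtain a subdivision $W$ of $F$ in which every subdivided edge contains an edge that is not short.

Let $S$ be the set of short edges of $W$. The components of $(V,S)$ are intervals, and they separate $x$ from $x'$. Take them as the merging. Its quotient contains $W/S$. This graph is still a subdivision of $F$, because no subdivided edge has been contracted entirely. ∎

### 4.2 Recovering Transversals from Occurrences

Fix a merging with quotient $Q$, and a $Q$-instance $Y$.

**Construction 1 (Target Graphs).** Order $V(Y)$ linearly so that the classes appear in the order of their intervals. For $Z\subseteq V(Q)\cup E(Q)$ and $m\ge2$, build an ordered target $X(Z,m)$ as follows.

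- Delete the class $Y_q$ for each vertex $q\in Z$.
- Delete the edges between $Y_q$ and $Y_{q'}$ for each edge $qq'\in Z$.
- Replace every remaining vertex by $m$ consecutive copies, and make copies of adjacent vertices adjacent.
- Make the copies of one vertex pairwise adjacent if its class corresponds to a looped interval.

**Property 2.** *Suppose that $P=P_H$ and that the merging separates the last row from the first column. Then $X(Z,m)$ either has no edge or, after deleting its isolated vertices, is the incidence graph of a consistent position graph, numbered according to a layout.*

*Proof.* No interval is looped, and every edge of $Q$ joins an interval of rows to a later interval of columns. Place a token at coordinates $(i,j)$ for each edge $ij$ of $X(Z,m)$ with $i<j$. ∎

Deleting isolated vertices does not change the number of embeddings, because $P_H$ has no isolated vertex.

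**Lemma 6.** *The number of transversals of $Y$ can be computed from the numbers of embeddings of $P$ in the targets $X(Z,m)$, for all $Z$ and $2\le m\le h+2$.*

*Proof.* An embedding in $X(Z,m)$ projects to a map $\phi:V\to V(Y)$. Call such a map *admissible* if it satisfies two conditions:

- $u\prec v$ implies $\phi(u)\le\phi(v)$;
- every edge of $B$ is sent to an edge of $Y$ or to a single vertex of a looped class.

The projections are admissible maps that avoid everything deleted by $Z$.

For $A\subseteq V$, let $e(A)\ge1$ be the number of linear extensions of $\prec$ restricted to $A$. To lift $\phi$, we choose for each $y$ the copies of $y$ to be used and the order of $\phi^{-1}(y)$ on them. An admissible map avoiding $Z$ therefore has exactly
$$\prod_{y\in\phi(V)} e\bigl(\phi^{-1}(y)\bigr)\binom{m}{|\phi^{-1}(y)|}\tag{2}$$
lifts.

Let $\operatorname{emb}$ denote the number of embeddings, and put
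$$A(m)=\sum_Z(-1)^{|Z|}\operatorname{emb}\bigl(P,X(Z,m)\bigr).$$
By inclusion–exclusion, $A(m)$ is the sum of (2) over the admissible maps that use a vertex of every class and an edge above every edge of $Q$. It is a polynomial of degree at most $h$, so the given values determine it.

For $j\ge1$,
$$\binom mj=\frac{(-1)^{j-1}}{j}\,m+\text{terms of higher degree}.$$
Thus (2) is divisible by $m^{|\phi(V)|}$. Put $r=|V(Q)|$. Every map in the sum has at least $r$ image vertices. Only the maps with exactly one image vertex in each class contribute to the coefficient of $m^r$.

These maps are exactly the maps $v\mapsto y_{\psi(v)}$, where $(y_q)$ is a transversal and $\psi\in\Psi$. Here $\Psi$ is the set of maps $V\to V(Q)$ that are nondecreasing along $\prec$, send each edge to an edge or to a looped interval, and cover all vertices and edges of $Q$. The representation is unique. Consequently,
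$$[m^r]\,A(m)=(-1)^{h-r}\left(\sum_{\psi\in\Psi}\ \prod_{q\in V(Q)}\frac{e(\psi^{-1}(q))}{|\psi^{-1}(q)|}\right)\cdot\#\{\text{transversals of }Y\}.$$

The map sending each vertex to its interval belongs to $\Psi$, and every term in the parentheses is positive. The factor is therefore nonzero. It is computable from $P$ and the merging, and division gives the result. ∎

### 4.3 The Dichotomy

**Theorem 2.** *Let $\mathcal C$ be a class of consistent position graphs.*

1. *If $\mathcal C$ has bounded layout width, then #Occurrences($\mathcal C$) is solvable in polynomial time.*
2. *If $\mathcal C$ has unbounded layout width and is recursively enumerable, then the problem is #W[1]-hard under parameterized Turing reductions.*
3. *If $\mathcal C$ has unbounded layout width and ETH holds, then no algorithm solves the problem in time $g(H)\,|G|^{O(1)}$, for any function $g$.*

*Proof.* The first item is Corollary 1.

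Suppose that the layout width is unbounded. Let $\mathcal Q$ consist of the quotients of all mergings of patterns in $\mathcal C$ that separate the last row from the first column. By Lemma 5, $\mathcal Q$ has unbounded treewidth.

If $\mathcal C$ is recursively enumerable, then so is $\mathcal Q$. Given $Q\in\mathcal Q$ and a $Q$-instance, enumerate $\mathcal C$ until a pattern $H$ with quotient $Q$ is found. The time needed depends only on $Q$. By Lemma 6 and Properties 1 and 2, the transversals can be counted using queries to #Occurrences($\mathcal C$) with pattern $H$. The number of queries depends only on $H$, and each target has at most $(h+2)|V(Y)|$ lines. The second item follows from (F1).

For the third item, suppose that an algorithm has exponent $c\ge1$ in $|G|$. Fix $Q\in\mathcal Q$ and a corresponding $H$. The targets have size $O(|V(Y)|^3)$, so the reduction counts transversals in time $O(|V(Y)|^{c'})$, with $c'$ depending only on $c$. Choosing $Q$ of sufficiently large treewidth contradicts (F2). ∎

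For classes closed under deleting tokens, the criterion takes a simple form.

**Corollary 2.** *A class of consistent position graphs closed under deleting tokens has bounded layout width if and only if the tokens of its members can be covered by boundedly many lines.*

*Proof.* One direction is Example 1. If no bounded cover exists, Kőnig's theorem gives arbitrarily large matchings in the incidence graphs. Keeping only the tokens of a matching gives a pattern whose columns form an antichain, and Lemma 1 applies. ∎

Example 2 shows that further tractable classes appear without this closure assumption. The proofs also apply beyond position graphs.

**Corollary 3.** *For a recursively enumerable class of ordered patterns, counting embeddings in ordered targets is fixed-parameter tractable if the layout width is bounded, and #W[1]-hard otherwise. For totally ordered patterns, the tractable case is polynomial.*

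*Proof.* Apply Theorem 1 with $a=h$, or with $a=1$ for total orders. Hardness follows from Lemmas 5 and 6 and (F1), as in Theorem 2. ∎

Polynomial time cannot be expected for general partial orders. Edgeless patterns have layout width at most one, and counting their embeddings includes counting linear extensions, which is #P-hard [7]. Lemma 1 excludes this behaviour for position graphs.

## 5 Subgraph Isomorphism with Typed Tokens

Tokens of a document often have types, such as date or amount. In this section, position graphs need not be consistent.

> **Typed Occurrence($\mathcal C$)**
> **Input:** $H\in\mathcal C$, a position graph $G$, and a type for every token of both, from an unrestricted set.
> **Question:** is there a type-preserving occurrence of $H$ in $G$?

The *Hasse graph* $D(H)$ joins two tokens when they are consecutive on a line.

For $k\ge2$, let $F_k$ be a planar graph obtained from the $k\times k$ grid by replacing each vertex with a four-cycle, the grid edges being attached to distinct vertices of that cycle. A subdivision of $F_k$ consists of cycles $Z_{ij}$ and *connecting paths*.

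**Lemma 7.** *If $D(H)$ has sufficiently large treewidth in terms of $k$, then it contains a subdivision of $F_k$ with the following property. At each end of a connecting path, the two cycle edges lie on one line and the path edge lies on the other.*

*Proof.* Modify $F_k$ around each vertex $v$ of degree three. Add two concentric hexagons $p_0q_0p_1q_1p_2q_2$ and $p'_0q'_0p'_1q'_1p'_2q'_2$, and the edges $vp_i$ and $q_ip'_i$. Attach the three former edges at $v$ to $q'_0,q'_1,q'_2$, in their cyclic order. The result is planar with maximum degree three. By (F3), $D(H)$ contains a subdivision of it.

Three paths leaving $v$ can cross either hexagon disjointly in two ways. They can all go from $p_i$ to $q_i$, or all from $p_i$ to $q_{i-1}$, with indices modulo three. With two hexagons, every cyclic shift is possible.

Of the three edges used at the token representing $v$, two lie on one line and one lies on the other. Choose the shift that leads the latter edge to the connecting path. ∎

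We reduce from Grid Tiling with $\le$, which is W[1]-hard with parameter $k$ [11]. Given nonempty sets $S_{ij}\subseteq[n]^2$ for $i,j\in[k]$, this problem asks for pairs $(a_{ij},b_{ij})\in S_{ij}$ such that $a_{ij}\le a_{i+1,j}$ and $b_{ij}\le b_{i,j+1}$ wherever these are defined.

**Construction 2 (Typed Target).** Let $H$ contain the subdivision of Lemma 7, and suppose that its incidence graph has treewidth at most $d$. Give every token of $H$ its own type.

- *Values.* A token of $Z_{ij}$ takes a value in $[|S_{ij}|]$, indexing an element of $S_{ij}$. An inner token of a connecting path takes a value in $[n]$. Every other token has a single value.
- *Segments.* Orient every cycle, and orient every connecting path towards the cell with the larger index. Cut the cycles and paths into maximal subpaths contained in a line, called segments. By Lemma 7, the segments on one line are disjoint intervals.
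- *Keys.* On a segment, the *reading* of a token is its value, with one exception. On a connecting path, the reading of an end token is the relevant coordinate of its pair: the first if the path changes $i$, and the second if it changes $j$. The *key* is the reading if the segment is oriented in the order of its line, and minus the reading otherwise.
- *Lines.* The incidence graph is $d$-degenerate, so we can assign each token to one of its two lines, its *owner*, with at most $d$ tokens per owner. Create one copy of each line for every assignment of values to the tokens it owns.
- *Tokens.* For each token $t=rc$, create a token of type $t$ between every copy of $r$ and every copy of $c$. Its value is supplied by the copy of the owner.
- *Orders.* Partition each line of $H$ into its segments and its remaining single tokens. On a copy of that line, sort the tokens by the part containing their type, then by key if the part is a segment, then by the position of their type in the line. Break the remaining ties arbitrarily.

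The result is a position graph with at most $n^{2d}$ copies of each line of $H$. It need not be consistent.

**Theorem 3.** *Let $\mathcal C$ be a recursively enumerable class of position graphs. With arbitrary position graphs as targets, Typed Occurrence($\mathcal C$) is fixed-parameter tractable if the graphs $D(H)$, $H\in\mathcal C$, have bounded treewidth. Otherwise it is W[1]-hard.*

*Proof.* For the algorithm, we use colour coding [3]. In fixed-parameter time we list colourings of the lines of $G$ by the lines of $H$, such that the lines of any given occurrence are coloured correctly in one of them.

For each colouring, form a constraint problem whose variables are the tokens of $H$. A token may be sent to any token of its type whose row and column have the correct colours. Each edge of $D(H)$ requires the corresponding relation $<_h$ or $<_v$. Transitivity gives all required alignments, and the colours keep distinct lines apart. The constraint graph is $D(H)$, so dynamic programming over a tree decomposition solves the problem.

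For hardness, suppose first that the incidence graphs have unbounded treewidth. Let $Q$ be the incidence graph of some $H\in\mathcal C$, and let $Y$ be a $Q$-instance. Regard the edges of $Y$ as tokens, typed by the corresponding tokens of $H$. Order each line according to these types, breaking ties arbitrarily. The typed occurrences are then exactly the transversals, and (F1) applies.

Otherwise the incidence graphs have treewidth at most a constant $d$. Given an instance of Grid Tiling with $\le$, enumerate $\mathcal C$ until Lemma 7 applies, and use Construction 2. This takes fixed-parameter time.

A typed occurrence chooses one copy of each line, and hence a value for each token. Such a choice is an occurrence exactly when the keys are nondecreasing along every segment in the order of its line. Equivalently, the readings are nondecreasing along every oriented cycle and connecting path.

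On $Z_{ij}$ this forces a common value, which selects one element of $S_{ij}$. A connecting path then enforces the required inequality. Conversely, a solution of the tiling instance extends to all tokens by giving the inner tokens of each path the reading at its start. ∎

Types cannot be dropped from Theorem 3. Consider patterns with two rows that share all their columns, the first row being above the second in each column. The two rows may order the columns differently, so the Hasse graphs have unbounded treewidth, as in the proof of Lemma 1. Yet untyped detection is fixed-parameter tractable. For each ordered pair of target rows, their common columns with the correct vertical order define a permutation, and the algorithm of Guillemot and Marx [14] applies.

## 6 Related Approaches: Connections and Differences

### 6.1 Counting Subgraphs and Homomorphisms

Dalmau and Jonsson [12] showed that treewidth governs homomorphism counting for structures of bounded arity. Curticapean and Marx [10] showed that the vertex cover number governs subgraph counting. Neither criterion describes position graphs. Pairwise unrelated tokens have incidence graphs of treewidth one but are hard to count, whereas the patterns of Example 2 have unbounded vertex cover number and are easy.

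Lemma 6 follows the approach of Curticapean, Dell and Marx [9], who extract quotients from subgraph counts and rule out cancellation by a sign argument. In our setting the order restricts which quotients are available. Replacing vertices by consecutive copies also lets us merge comparable lines, although no order-preserving map identifies them.

### 6.2 Ordered and Temporal Patterns

For a permutation matrix with totally ordered rows and columns, the layout graph is essentially the incidence graph of Ahal and Rabinovich [2]. Berendsohn, Kozma and Marx [5] count permutation patterns using its treewidth. Jelínek, Opler and Pekárek [15] prove lower bounds for permutation classes with additional structure. Their targets are permutations, so Theorem 2 does not imply their results. A permutation pattern has only one layout, and the problem of summing over layouts does not arise.

Madathil, Meeks and Roth [17] count homomorphisms from temporal patterns, in which the edges are ordered, and obtain a dichotomy for totally ordered patterns. The preprint [21] derives hardness in that setting from the treewidth of connected quotients. These works are close in spirit to Section 4. Our maps are injective, our orders are on vertices, and the merged lines may be incomparable.

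### 6.3 Tree Decompositions and Logic

The recursion behind Lemma 2 is that of Arnborg, Corneil and Proskurowski [4]. Logical profiles are a standard tool [18], and Bojańczyk and Pilipczuk [6] construct optimal tree decompositions by MSO transductions. Section 3 uses profiles to select one decomposition for each graph in an exponentially large family that is never listed.

## 7 Conclusion

Under ETH, a class of consistent position graphs admits polynomial-time counting in consistent targets exactly when its layout width is bounded. For recursively enumerable classes, the assumption FPT ≠ #W[1] suffices. For each fixed bound, the tractable patterns can be recognized, and their occurrences produced, in polynomial time. This answers the counting version of the question in [1]. For typed detection in possibly inconsistent targets, the parameterized boundary is instead the treewidth of the Hasse graph.

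Three questions remain open here. The first is whether the hardness in Theorem 3 holds for consistent patterns when the targets must also be consistent. The second is the parameterized classification of untyped detection, which must account for permutation patterns. The third is whether the exponent of the target size in Corollary 1 is close to optimal for every pattern.
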